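# Label-free features for adversarial online regression: AWV is universal among linear forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-AWV and its projected versions predict with a linear combination of past labels whose weights depend only on the inputs. Their features may be fixed, built sequentially, or computed from the whole input sequence. This choice has so far been treated as a matter of computational cost. We ask what each choice can learn, and whether any other linear forecaster does better.

We prove three results. 1) With inputs known beforehand, AWV on suitable features matches every linear forecaster, for every function class, up to a factor $O(\log n)$. 2) For a class of $N$ functions, such features can be built online, deterministically and without labels. The loss is a factor $O(\log^5(nN))$ on every input sequence. 3) For binary classes, sublinear regret is possible with a fixed kernel exactly when the class has a positive margin. With sequential features the condition is finite Littlestone dimension, and with beforehand features it is finite VC dimension. Against lines in finite projective planes, every fixed kernel has regret $\Omega(n)$, while sequential features achieve $\tilde O(n^{2/3})$, the optimal rate for linear forecasters.

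## 1 Introduction

Jézéquel, Gaillard and Rudi [1] speed up kernel regression on adversarial streams by running the Azoury–Warmuth–Vovk forecaster (AWV) [2, 3] on a small set of features. They obtain these in three ways: fixed before the game (a Taylor basis), grown as the inputs arrive (a Nyström dictionary), or computed from an input sequence known beforehand. The features never depend on the labels, and no prediction is clipped. All these algorithms are therefore linear in the labels.

In [1], the three constructions approximate one reproducing kernel Hilbert space (RKHS), and the aim is to lose little against the exact kernel forecaster. We ask two different questions. *Can input-dependent features achieve a regret that no fixed kernel achieves? Can any linear forecaster do substantially better than AWV on well-chosen features?*

At each round $t=1,\dots,n$, the learner sees $x_t\in\mathcal X$, predicts $\hat y_t$, and observes $y_t\in[-2,2]$. The regret against $f$ is
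$$R_n(f)=\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n(y_t-f(x_t))^2 .$$
The comparator ranges over an arbitrary nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. Our lower bounds for linear forecasters use the slack between the range of $\mathcal F$ and that of the labels.

**Previous work.** The kernel version of AWV is due to [4]. As in [1], later methods use subspaces to approximate a prescribed RKHS [5, 6], and [7] uses fixed kernels to compete with larger Sobolev classes. Linear forecasters can be minimax in fixed-design linear regression [8] and are suboptimal for total variation classes [9]. In batch estimation with Gaussian noise, the link between good linear estimators and ridge-type smoothers is classical [10, 11]. That theory has neither adversarial labels nor a causality constraint. Limits of fixed embeddings are studied in [12–14], and Theorem 6 belongs to this line.

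The closest algorithmic work is that of Nikolov, Tang and Ullman [15]. They factorize a matrix arriving row by row, within logarithmic factors of its $\gamma_2$ norm. That norm does not characterize our problem, in which low-rank components and small $\ell_1$ errors are also cheap. To our knowledge, no earlier result compares one forecaster with all linear forecasters for general classes and adversarial labels.

**Contributions and outline of the paper.** Section 2 defines the benchmark: the smallest regret of a linear forecaster designed with full knowledge of the inputs. Section 3.1 shows that AWV attains it up to $O(\log n)$. Section 3.2 contains the main result, an online construction of features that attains it up to $O(\log^5(nN))$. Section 3.3 determines what fixed kernels can do. Table 1 summarizes the consequences for binary classes. Proofs are in the supplementary material.

| Features | Sublinear regret if and only if | Lines in finite projective planes | Thresholds on $\mathbb R$ |
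|---|---|---|---|
| Fixed kernel | positive margin | $\Theta(n)$ | $\Theta(n)$ |
| Sequential | finite Littlestone dimension | $\tilde\Theta(n^{2/3})$ | $\Theta(n)$ |
| Beforehand | finite VC dimension | $\tilde\Theta(n^{2/3})$ | $\tilde O(\sqrt n)$ |

*Table 1: Best worst-case regret of AWV with each type of label-free features.*

**Notations.** Throughout, $n\ge2$, and $C$ is an absolute constant that may change between occurrences. Tildes hide powers of $\log n$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Row $t$ of a matrix $W$ is $W_t$. Given the inputs, we identify $f$ with its trajectory $(f(x_t))_{t\le n}$, and write $\mathcal A\subset[-1,1]^n$ for the set of trajectories of $\mathcal F$.

## 2 Background

**AWV on features.** Given vectors $\psi_1,\dots,\psi_n$ in a Hilbert space, AWV predicts
$$\hat y_t=\psi_t^\top\Big(I+\sum_{\tau\le t}\psi_\tau\psi_\tau^\top\Big)^{-1}\sum_{\tau<t}y_\tau\psi_\tau .$$
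The regularization parameter is absorbed in the scale of the features. We call the features:

- *fixed* if $\psi_t=\phi(x_t)$ for a map $\phi$ chosen before the game;
- *sequential* if $\psi_t$ depends on $x_1,\dots,x_t$;
- *beforehand* if $\psi_t$ depends on $x_1,\dots,x_n$.

Fixed features cover Kernel-AWV and the projected algorithm PKAWV of [1] with a fixed subspace. Sequential features amount to Kernel-AWV with a kernel on input histories. Let $\Psi$ be the matrix with rows $\psi_t$.

**Proposition 1.** *If $f=\Psi\theta+e$, then AWV satisfies*
$$R_n(f)\le\|\theta\|^2+6\|e\|_1+\|e\|^2+4\log\det(I+\Psi\Psi^\top).\tag{1}$$

Indeed, by [1, Prop. 1], the regret against $\Psi\theta$ is at most $\|\theta\|^2+B^2\log\det(I+\Psi\Psi^\top)$ whenever $|y_t|\le B$. Moreover $\|y-\Psi\theta\|^2-\|y-f\|^2=2\langle y-f,e\rangle+\|e\|^2$, and $\|y-f\|_\infty\le3$.

**Linear forecasters.** A forecaster is *linear* if $\hat y=Ly$, where $L$ is strictly lower triangular and depends only on the inputs. This includes PKAWV with any label-free choice of subspaces. Our benchmark is
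$$\mathrm{Lin}(\mathcal A)=\inf_L\ \sup_{y\in[-2,2]^n}\ \sup_{f\in\mathcal A}\ \big\{\|y-Ly\|^2-\|y-f\|^2\big\},$$
where $L$ ranges over all strictly lower triangular matrices. In particular, $L$ may depend on future inputs. Taking $L=0$ shows that $\mathrm{Lin}(\mathcal A)\le3n$.

## 3 Online regression with label-free features

### 3.1 Beforehand known inputs

**Theorem 2.** *For every nonempty $\mathcal A\subset[-1,1]^n$, there are features on which AWV satisfies, for all labels and all $f\in\mathcal A$,*
$$R_n(f)\le C\log n\cdot\mathrm{Lin}(\mathcal A).$$

The proof bounds the right-hand side of (1). Thus (1), optimized over the features, characterizes $\mathrm{Lin}(\mathcal A)$ up to a factor $O(\log n)$.

### 3.2 Sequential features

Let $\mathcal F=\{f^1,\dots,f^N\}$ with $N\ge2$. At round $t$, the algorithm below reads only the values $f^i_t=f^i(x_t)$.

It first fits one autoregression to all the trajectories. It then represents the residuals with a growing dictionary, allowing some errors. When a function becomes too expensive to represent, it is restarted as a new *copy* with twice the weight.

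**Algorithm 1.**

*Initialization.* Set $p=\log_2N$ and $a_0(i)=0$. The copies are the pairs $c=(i,j)$ with $1\le i\le N$ and $0\le j\le n$. Copy $(i,j)$ has weight $\omega_c=2^j/N$, and initially the copies $(i,0)$ are active. Set $\delta=1/(N(n+1))$ and $V_0=\sqrt\delta\,I$, with rows indexed by copies. For each matrix $V_t$ below, put $H_t=V_tV_t^\top$, and let $\theta_t(c)$ be row $c$ of $V_t$ divided by $\sqrt{\omega_c}$.

*For $t=1,\dots,n$:*

1. Choose $W_t\in\mathbb R^n$, supported on $\{1,\dots,t-1\}$, to minimize $\sum_i a_t(i)^p$, where
$$r^i_t=f^i_t-\langle W_t,f^i\rangle,\qquad a_t(i)=a_{t-1}(i)+\|W_t\|^2+(r^i_t)^2 .$$

2. With $e_t(c)=r^i_t-\langle u_t,\theta_{t-1}(c)\rangle$ for active $c=(i,j)$, choose $u_t$ to minimize
$$\|u_t\|^2+\sum_{c\text{ active}}\omega_c\big(2|e_t(c)|+e_t(c)^2\big).$$
Optimality gives subgradients $s_t(c)\in[-1,1]$ of $|\cdot|$ at $e_t(c)$ such that
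$$u_t=V_{t-1}^\top\zeta_t,\qquad\zeta_t(c)=\sqrt{\omega_c}\,z_t(c),\qquad z_t(c)=s_t(c)+e_t(c).\tag{2}$$
For inactive copies, set $s_t(c)=e_t(c)=0$.

3. Obtain $V_t$ by appending the column $H_{t-1}^{1/2}\zeta_t$ to $V_{t-1}$.

4. Compute the loads
$$\ell_t(c)=\|\theta_t(c)\|^2+\sum_{\tau\le t}\big(|e_\tau(c)|+e_\tau(c)^2\big),\qquad T_t=\sum_c\omega_c\ell_t(c).$$
Retire every active $c=(i,j)$ with $\ell_t(c)>T_t$, and activate $(i,j+1)$ for the next round.

5. Let $U_t=(u_t\mathbf 1_{t\in J})_J$, with one block for each dyadic time interval $J$ and with $u_t$ padded by zeros to a common length. Output
$$\psi_t=\sum_{\tau<t}W_{t\tau}\psi_\tau+(U_t,W_t).$$

Each round consists of two convex programs and linear algebra in dimension polynomial in $n$ and $N$.

**Theorem 3.** *For every input sequence, all labels and all $f\in\mathcal F$, AWV on the features of Algorithm 1 satisfies*
$$R_n(f)\le C\log^5(nN)\,\big(1+\mathrm{Lin}(\mathcal A)\big).$$

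Here $\mathcal A$ consists of the trajectories on the inputs that actually occur. The algorithm needs no estimate of $\mathrm{Lin}(\mathcal A)$.

**Explicit rates for binary classes.** A class is *binary* if its functions take values in $\{0,1\}$. Its Littlestone dimension is the largest depth of a complete binary tree of inputs in which every path is realized by a function of the class [16].

**Corollary 4.** *Let $\mathcal F$ be binary with VC dimension $v\ge1$. On every input sequence, AWV with suitable beforehand features has regret at most $Cv\,n^{v/(v+1)}\log n$. If $\mathcal F$ also has Littlestone dimension $d<\infty$, there are sequential features on which AWV satisfies*
$$R_n(f)\le C(d\log n)^5\big(1+\mathrm{Lin}(\mathcal A)\big)\le C\,d^5v\,n^{v/(v+1)}\log^6n .$$

The exponent depends only on the VC dimension, and it cannot be improved. Let $\mathcal F_v$ consist of the indicators of hyperplanes in the projective spaces $PG(v,q)$, for all primes $q$. Its domain is the disjoint union of these spaces.

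**Proposition 5.** *The VC and Littlestone dimensions of $\mathcal F_v$ are at most $v$. For all large $n$, some input sequence has $\mathrm{Lin}(\mathcal A)\ge c_v\,n^{v/(v+1)}$, where $c_v>0$ depends only on $v$.*

We have not optimized the exponent 5 in Theorem 3, but some power of $\log N$ is necessary. For $N=2^n$ thresholds, binary search forces regret $n/4$ on every sequential forecaster. Corollary 4 gives $\mathrm{Lin}(\mathcal A)\le C\sqrt n\log n$ for the same class.

### 3.3 Fixed kernels

A binary class has *margin* $\gamma$ if there are vectors $\chi(x)$ and $w_f$ in the unit ball of a Hilbert space such that $(2f(x)-1)\langle w_f,\chi(x)\rangle\ge\gamma$ for all $x$ and $f$.

**Theorem 6.** *Let $\mathcal F$ be binary.*

*(a) Suppose that Kernel-AWV, with some kernel (possibly unbounded) and some regularization, has regret at most $n/400$ against $\mathcal F$ on all sequences of length $n$. Then $\mathcal F$ has margin $1/(16\sqrt n)$.*

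*(b) If $\mathcal F$ has a positive margin, then Kernel-AWV with a suitable kernel for each horizon has regret $o(n)$.*

*(c) The lines of $PG(2,q)$ have no margin above $(q+1)^{-1/2}$. Hence, for $q\ge256n$, every fixed kernel has worst-case regret above $n/400$ against them.*

**Corollary 7.** *For a binary class, AWV can achieve worst-case regret $o(n)$:*

- *with fixed features if and only if the class has a positive margin;*
- *with sequential features if and only if its Littlestone dimension is finite;*
- *with beforehand features if and only if its VC dimension is finite.*

The last two conditions are necessary for nonlinear forecasters too. So every binary class that can be learned online can be learned by AWV on features built without a single label. The class $\mathcal F_2$ shows that these features may have to depend on past inputs.

---

# Supplementary material

Appendix A collects basic inequalities, and Appendix B proves the main lemma. Appendices C, D and E prove the results of Sections 3.1, 3.2 and 3.3.

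## A Notations and relevant equations

Let a strictly lower triangular $L$ have regret at most $R$ against $\mathcal A$ for all labels. Fix $f\in\mathcal A$ and put $g=(I-L)f$. The labels $y=f+s$, with $s\in[-1,1]^n$, give
$$2\langle s,g\rangle-2\langle s,Ls\rangle+\|g-Ls\|^2\le R.\tag{3}$$
Averaging over $\pm s$ yields $\|g\|^2+\|Ls\|^2-2\langle s,Ls\rangle\le R$. By homogeneity,
$$-2\langle\xi,L\xi\rangle\le R\|\xi\|_\infty^2\qquad\text{for all }\xi\in\mathbb R^n.\tag{4}$$
Averaging over uniform signs $s$ and using $\operatorname{Tr}L=0$ yields
$$\|L\|_F^2+\|(I-L)f\|^2\le R.\tag{5}$$
In particular, the infimum defining $\mathrm{Lin}(\mathcal A)$ is attained.

Now let $f\in\mathcal A$ be random, and put $\Sigma=\mathbb Eff^\top$ and $L_0=\Sigma(\Sigma+I)^{-1}$. The expectation of the left side of (5) equals $\operatorname{Tr}L_0+\operatorname{Tr}[(L-L_0)(\Sigma+I)(L-L_0)^\top]$. Therefore
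$$\operatorname{Tr}\big(\Sigma(\Sigma+I)^{-1}\big)\le R.\tag{6}$$

The next lemma turns an autoregression into features.

**Lemma 8.** *Let $W$ be strictly lower triangular, let $U$ have $n$ rows, and set $\Psi=(I-W)^{-1}[U,\ W]$. If $(I-W)f=U\theta+e$, then AWV on the rows of $\Psi$ satisfies*
$$R_n(f)\le\|\theta\|^2+6\|e\|_1+2\|e\|^2+4\|U\|_F^2+8\|W\|_F^2 .$$

*Proof.* Since $(I-W)^{-1}e=e+(I-W)^{-1}We$, we have $f=\Psi\binom{\theta}{e}+e$. Next, $\det(I-W)=1$ and $\operatorname{Tr}W=0$. The inequality $\log\det M\le\operatorname{Tr}M-n$ for positive definite $M$ then gives
$$\log\det(I+\Psi\Psi^\top)=\log\det\big((I-W)(I-W)^\top+UU^\top+WW^\top\big)\le\|U\|_F^2+2\|W\|_F^2 .$$
Apply Proposition 1. ∎

## B Main lemma (statement and proof)

In Appendices B, C and D.1, we write $R=\mathrm{Lin}(\mathcal A)$ and let $L$ attain this value. The lemma says that autoregression residuals correlate weakly with any nearly bounded random vector of bounded second moment matrix. Its Gaussian step is the usual rounding argument for quadratic forms on the cube, as in [17].

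**Lemma 9.** *Let $R'\ge R$, and let $W$ satisfy $\|W\|_F^2+\|(I-W)f\|^2\le R'$ for all $f\in\mathcal A$. Let $(f,z,e)$ be a finitely supported random triple with*
$$f\in\mathcal A,\qquad z-e\in[-1,1]^n,\qquad\mathbb Ezz^\top\preceq I .$$
*Then*
$$\mathbb E\langle z,(I-W)f\rangle\le8R\log n+2R'+3\,\mathbb E\|e\|^2 .$$

*Proof.* **Part 1. The residuals of $L$.** Put $s=z-e$, $g=(I-L)f$ and $Q=L+L^\top-\frac12L^\top L$. We have $\|g-Ls\|^2\ge\frac12\|Ls\|^2-\|g\|^2$, and $\|g\|^2\le R$ by (5). So (3) gives
$$2\,\mathbb E\langle s,g\rangle\le2R+\operatorname{Tr}(QS),\qquad S=\mathbb Ess^\top .$$
Write $S=S_1+S_2$, where $S_2$ is the positive part of $S-2I$. Then $0\preceq S_1\preceq2I$. Since $S-2I\preceq2\,\mathbb Eee^\top$, we have $\operatorname{Tr}S_2\le2\,\mathbb E\|e\|^2$. Also $2I-Q=\frac12(2I-L)^\top(2I-L)\succeq0$, so
$$\operatorname{Tr}(QS_2)\le4\,\mathbb E\|e\|^2 .$$

Let $\xi\sim\mathcal N(0,2I-S_1)$. Each coordinate satisfies $\mathbb E\exp(\xi_t^2/8)\le\sqrt2$. Hence $\mathbb E\|\xi\|_\infty^2\le8\log(\sqrt2n)\le12\log n$. Using $Q\preceq L+L^\top$, then $\operatorname{Tr}L=0$, then (4),
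$$\operatorname{Tr}(QS_1)\le2\operatorname{Tr}(LS_1)=-2\,\mathbb E\langle\xi,L\xi\rangle\le12R\log n .$$
Thus $\mathbb E\langle s,g\rangle\le R+6R\log n+2\,\mathbb E\|e\|^2$. Adding $\langle e,g\rangle\le\|e\|^2+R/4$ gives
$$\mathbb E\langle z,g\rangle\le8R\log n+3\,\mathbb E\|e\|^2 .$$

**Part 2. From $L$ to $W$.** Let $\Delta=L-W$ and $\Sigma=\mathbb Eff^\top$, so that $(I-W)f=g+\Delta f$. By (5) and the assumption on $W$,
$$\operatorname{Tr}\big(\Delta(\Sigma+I)\Delta^\top\big)=\mathbb E\|\Delta f\|^2+\|\Delta\|_F^2\le2R+2R'\le4R'.$$
Cauchy–Schwarz, $\mathbb Ezz^\top\preceq I$ and (6) now give
$$\mathbb E\langle z,\Delta f\rangle=\mathbb E\big\langle(\Sigma+I)^{1/2}\Delta^\top z,\ (\Sigma+I)^{-1/2}f\big\rangle\le\sqrt{4R'\cdot R}\le2R'.$$
Adding the two parts proves the lemma. ∎

## C Proof of Theorem 2

Put $R_1=8R\log n+2R$. Let $\rho(z)$ be the Euclidean distance from $z$ to $[-1,1]^n$. For $H\succeq0$ with $\operatorname{Tr}H\le R_1$, and a finitely supported law $P$ on $\mathcal A\times\mathbb R^n$, define
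$$G(H,P)=\mathbb E_{(f,z)\sim P}\big[2\langle z,(I-L)f\rangle-z^\top Hz-\rho(z)^2\big].$$

Fix $P$, and let $\sigma^2$ be the largest eigenvalue of $\mathbb Ezz^\top$. Let $e$ be $z$ minus its projection on the cube, and set $\eta=1/(6\max(1,\sigma))$. Lemma 9, applied to $(f,\eta z,\eta e)$ with $W=L$ and $R'=R$, gives
$$2\,\mathbb E\langle z,(I-L)f\rangle\le12\max(1,\sigma)R_1+\mathbb E\rho(z)^2 .$$
Consequently,
$$\min_HG(H,P)\le R_1\big(12\max(1,\sigma)-\sigma^2\big)\le36R_1 .$$

The function $G$ is affine in each argument and continuous in $H$. Both domains are convex, and that of $H$ is compact. By the minimax theorem, a single $H$ satisfies $G(H,P)\le36R_1$ for all $P$, including point masses.

Set $U=H^{1/2}$. Given $f\in\mathcal A$, choose $\theta$ to minimize $\|\theta\|^2+2\|e\|_1+\|e\|^2$, where now $e=(I-L)f-U\theta$. Optimality gives $\theta=Uz$ with $z=s+e$, where $s$ is a subgradient of $\|\cdot\|_1$ at $e$. Since $\rho(z)\le\|e\|$,
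$$\|\theta\|^2+2\|e\|_1+\|e\|^2=2\langle z,(I-L)f\rangle-z^\top Hz-\|e\|^2\le36R_1 .$$
Lemma 8 with $W=L$ bounds the regret by $108R_1+4R_1+8R\le CR\log n$. ∎

## D Proofs of Section 3.2

### D.1 Proof of Theorem 3

Write $\Lambda=\log(nN)$, $R'=5R\log N$, $T=T_n$ and $r^i=(I-W)f^i$. The first lemma is the greedy load-balancing argument of [18].

**Lemma 10.** *For every $i$, $\|W\|_F^2+\|r^i\|^2\le R'$.*

*Proof.* Let $b_t(i)=\|L_t\|^2+((I-L)f^i)_t^2$ and $b(i)=\sum_tb_t(i)$. By (5), $b(i)\le R$, so $\|b\|_p\le N^{1/p}R=2R$.

The row $L_t$ is feasible in step 1. Together with the convexity of $x\mapsto x^p$, this gives
$$\|a_t\|_p^p-\|a_{t-1}\|_p^p\le\sum_i\big[(a_n(i)+b_t(i))^p-a_n(i)^p\big].$$
The map $x\mapsto(a+x)^p-a^p$ is superadditive on $[0,\infty)$. Summing over $t$ therefore yields $2\|a_n\|_p^p\le\|a_n+b\|_p^p$. Hence
$$\|a_n\|_p\le\frac{2R}{2^{1/p}-1}\le\frac{2pR}{\log2}\le R'.$$
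Finally, $a_n(i)=\|W\|_F^2+\|r^i\|^2$. ∎

Step 3 gives $H_t=H_{t-1}+H_{t-1}^{1/2}\zeta_t\zeta_t^\top H_{t-1}^{1/2}$. We also have $H_0=\delta I$ and $\operatorname{Tr}H_n\le T$. The next lemma shows that the vectors $\zeta_t$ cannot accumulate in any direction. An inequality of this type appears in the analysis of adaptive optimizers [19].

**Lemma 11.** *With $\beta=(4+\log(T/\delta))/\pi\ge1$,*
$$\sum_{t=1}^n\frac{\zeta_t\zeta_t^\top}{1+\|\zeta_t\|^2}\preceq\beta^2I .$$

*Proof.* Fix a unit vector $w$. For $a>0$, define $\alpha(a)\in\mathbb R^n$ by
$$\alpha_t(a)=\frac{\big\langle w,\ \sqrt a\,(H_{t-1}+aI)^{-1}H_{t-1}^{1/2}\zeta_t\big\rangle}{\sqrt{1+\|\zeta_t\|^2}}.$$
In the Sherman–Morrison formula for $(H_t+aI)^{-1}$, the denominator is at most $1+\|\zeta_t\|^2$. Therefore
$$\alpha_t(a)^2\le a\,w^\top\big[(H_{t-1}+aI)^{-1}-(H_t+aI)^{-1}\big]w .$$
Summing over $t$,
$$\|\alpha(a)\|^2\le\frac a{\delta+a}-\frac a{T+a}\le\min\Big(\frac a\delta,\ 1,\ \frac Ta\Big).$$
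For every $h>0$ we have $\int_0^\infty\frac{\sqrt{ah}}{h+a}\frac{da}a=\pi$. By the spectral theorem and Minkowski's inequality,
$$\Big(\sum_t\frac{\langle w,\zeta_t\rangle^2}{1+\|\zeta_t\|^2}\Big)^{1/2}=\frac1\pi\Big\|\int_0^\infty\alpha(a)\frac{da}a\Big\|\le\frac{2+\log(T/\delta)+2}\pi .\qquad∎$$

Let $m\ge1$ be the total weight of the copies that are ever activated.

**Lemma 12.** *We have $m\le C\Lambda$ and $T\le C\Lambda^3(1+R)$.*

*Proof.* **Part 1. The total weight.** The loads are nondecreasing in $t$, and $T_0=\operatorname{Tr}H_0=1$. If $c$ is retired at round $t$, then
$$1<\frac{\ell_t(c)}{T_t}\le\ell_0(c)+\sum_{\tau=1}^n\frac{\ell_\tau(c)-\ell_{\tau-1}(c)}{T_\tau}.$$
Multiply by $\omega_c$ and sum over the retired copies. Their total weight is at most $1+\sum_\tau(T_\tau-T_{\tau-1})/T_\tau\le1+\log T$. The initial copies have total weight 1, and each retirement activates twice the retired weight. Thus
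$$m\le3+2\log T.\tag{7}$$

**Part 2. The increments of $T_t$.** By (2), $\operatorname{Tr}H_t-\operatorname{Tr}H_{t-1}=\zeta_t^\top H_{t-1}\zeta_t=\|u_t\|^2$. Also $z_t(c)e_t(c)=|e_t(c)|+e_t(c)^2$. Write $r_t(c)=r^i_t$ for $c=(i,j)$. Since $u_t=\sum_c\omega_cz_t(c)\theta_{t-1}(c)$, we obtain
$$T_t-T_{t-1}=\|u_t\|^2+\sum_c\omega_c\big(|e_t(c)|+e_t(c)^2\big)=\sum_c\omega_cz_t(c)r_t(c).\tag{8}$$
Call round $t$ *light* if $\|\zeta_t\|^2\le4m$, and *heavy* otherwise.

**Part 3. Heavy rounds.** Put $E_t^2=\sum_c\omega_ce_t(c)^2$ and $\rho_t^2=\sum_{c\text{ active}}\omega_cr_t(c)^2$. Since $\|\zeta_t\|\le\sqrt m+E_t$, a heavy round has $\|\zeta_t\|\le2E_t$. By (8),
$$E_t^2\le T_t-T_{t-1}\le2E_t\rho_t ,$$
so $T_t-T_{t-1}\le4\rho_t^2$. By Lemma 10, the heavy rounds contribute at most $4mR'$ in total.

**Part 4. Light rounds.** Draw an ever-activated copy $c=(i,j)$ with probability $\omega_c/m$, and let $f=f^i$. Let $z,e\in\mathbb R^n$ have coordinates $z_t(c),e_t(c)$ on light rounds and zero elsewhere. Then $z-e\in[-1,1]^n$ and $\mathbb E\|e\|^2\le T/m$.

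Up to zero rows and columns, $m\,\mathbb Ezz^\top$ is the Gram matrix of the light $\zeta_t$. By Lemma 11, its norm is at most $(1+4m)\beta^2$. Hence $\mathbb Ezz^\top\preceq5\beta^2I$.

Apply Lemma 9 to $(f,\eta z,\eta e)$ with $\eta=1/(12\beta)$. Its assumption on $W$ is Lemma 10. Multiplying by $m/\eta$ and using (8),
$$\sum_{t\text{ light}}(T_t-T_{t-1})\le12\beta m\,(8R\log n+2R')+\frac T4 .$$

**Conclusion.** Combining Parts 3 and 4 with (7) gives
$$T\le C(1+R)\,\Lambda\,(\Lambda+\log T)^2 .\tag{9}$$
Since $R\le3n$ and $(1+\log T)^2\le C\sqrt T$, this implies $\sqrt T\le Cn\Lambda^3$. Hence $\log T\le C\Lambda$. Substituting this in (7) and (9) proves the lemma. ∎

*End of the proof of Theorem 3.* Each round lies in $D=\lceil\log_2n\rceil+1$ dyadic intervals. Each interval of rounds is a disjoint union of at most $2D$ of them. By (8), $\|U\|_F^2\le DT$.

Fix $i$. An activated copy $(i,j)$ has $2^j/N\le m$, so $f^i$ has $K\le C\Lambda$ activated copies. For each such copy $c$, let $I_c$ be the interval of rounds in which it is active, excluding the round in which it is retired. These intervals are disjoint and miss at most $K$ rounds.

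If $I_c$ is nonempty, let $t_c$ be its last round. The copy is not retired at that round, so $\ell_{t_c}(c)\le T$. Columns are only ever appended to $V_t$. With zero padding, we therefore have
$$r^i_t=\langle u_t,\theta_{t_c}(c)\rangle+e_t(c)\qquad\text{for }t\in I_c .$$

Define $\theta$ by placing $\theta_{t_c}(c)$ in the block of each dyadic piece of $I_c$, and zero in all other blocks. Then $\|\theta\|^2\le2DKT$. The vector $e=r^i-U\theta$ equals $e_t(c)$ on $I_c$, and equals $r^i_t$ on the missed rounds. Since $|x|+x^2\le1+2x^2$,
$$\|e\|_1+\|e\|^2\le KT+K+2R'.$$

Step 5 outputs exactly the rows of $(I-W)^{-1}[U,\ W]$. Lemmas 8, 10 and 12 now give
$$R_n(f^i)\le C(DKT+R')\le C\Lambda^5(1+R).\qquad∎$$

### D.2 Proof of Corollary 4

*Beforehand features.* By Haussler's theorem [20], for $\varepsilon\in(0,1]$, the set $\mathcal A$ has a cover of Hamming radius $\varepsilon n$ and size $M\le\mathrm e(v+1)(2\mathrm e/\varepsilon)^v$. Use the cover elements as the columns of $\Psi$.

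Each $f\in\mathcal A$ is then $\Psi\theta+e$, with $\|\theta\|=1$ and $\|e\|_1=\|e\|^2\le\varepsilon n$. Hadamard's inequality gives $\log\det(I+\Psi^\top\Psi)\le M\log(1+n)$. By Proposition 1, the regret is at most
$$1+7\varepsilon n+4M\log(1+n).$$
Take $\varepsilon=2\mathrm e\,n^{-1/(v+1)}$. If this exceeds 1, use zero features instead, with regret at most $3n$. This proves the first claim, and the same bound holds for $\mathrm{Lin}(\mathcal A)$.

*Sequential features.* We use the experts of [21], kept consistent with $\mathcal F$. For each $S\subset\{1,\dots,n\}$ with $|S|\le d$, an expert starts from $\mathcal G=\mathcal F$.

At round $t$, let $\mathcal G^b=\{f\in\mathcal G:f(x_t)=b\}$. Let $b^*$ maximize the Littlestone dimension of $\mathcal G^b$, with a fixed rule for ties and dimension $-1$ for the empty class. The expert outputs $1-b^*$ if $t\in S$ and $\mathcal G^{1-b^*}\ne\emptyset$. Otherwise it outputs $b^*$. It then restricts $\mathcal G$ to the functions that agree with its output.

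The class $\mathcal G$ never becomes empty, so every expert's trajectory lies in $\mathcal A$. Each output of $1-b^*$ lowers the Littlestone dimension of $\mathcal G$, so every element of $\mathcal A$ is some expert's trajectory. There are at most $(n+1)^d$ experts, and their outputs at round $t$ depend only on $x_1,\dots,x_t$.

Algorithm 1 and its analysis use only the successive values $f^i_t$. Theorem 3 therefore applies to these experts, with $\Lambda\le Cd\log n$. ∎

### D.3 Proof of Proposition 5

Consider the rule that predicts 1 exactly on the span of the positive examples seen so far. On data labelled by a member of $\mathcal F_v$, each mistake raises the linear dimension of this span, which is at most $v$. So the Littlestone dimension is at most $v$, and so is the VC dimension.

For large $n$, Bertrand's postulate gives a prime $q$ between $\frac12(n/4)^{1/(v+1)}$ and $(n/4)^{1/(v+1)}$. The space $PG(v,q)$ has $P$ points and $P$ hyperplanes, where $q^v\le P\le2q^v$. Its point–hyperplane incidence matrix $M$ satisfies
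$$MM^\top=q^{v-1}I+\frac{q^{v-1}-1}{q-1}\mathbf 1\mathbf 1^\top .$$

List every point $2q$ times, which takes at most $n$ rounds. Fill the remaining rounds with a point of another space. For a uniformly random hyperplane $f$ of $PG(v,q)$, the matrix $\Sigma=\mathbb Eff^\top$ has $P$ eigenvalues that are at least $2q\cdot q^{v-1}/P\ge1$. By (6),
$$\mathrm{Lin}(\mathcal A)\ge P/2\ge c_v\,n^{v/(v+1)}.\qquad∎$$

## E Proofs of Section 3.3

### E.1 Proof of Theorem 6

**(a)** Let $\phi$ be the feature map, with the regularization absorbed, and put $R=n/400$.

We first build an input prefix after which the features are effectively bounded. Let $A=I+\sum_\tau\phi(x_\tau)\phi(x_\tau)^\top$, summed over the current prefix. While some $x$ has $h=\phi(x)^\top A^{-1}\phi(x)>1$, append $x$ twice.

At the second visit, AWV gives the label of the first visit the weight $h/(1+2h)>1/3$. Suppose $j\le n/2$ pairs have been appended, and complete the sequence arbitrarily. Then (5) gives $j/9\le R$. Since $9R<\lfloor n/2\rfloor$, the construction stops at a length $n_0\le18R$. With the final $A$, the map $\psi(x)=A^{-1/2}\phi(x)$ satisfies $\|\psi(x)\|\le1$ for all $x$.

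Fix $f\in\mathcal F$. Give the prefix the labels 0, and give later inputs the labels $f(x_t)$. At a round $t>n_0$, put
$$B=I+\sum_{n_0<\tau<t}\psi(x_\tau)\psi(x_\tau)^\top,\qquad\theta=B^{-1}\sum_{n_0<\tau<t}y_\tau\psi(x_\tau).$$
The vector $\theta$ minimizes a ridge objective whose value at zero is at most $n$, so $\|\theta\|^2\le n$. By Sherman–Morrison, the prediction at a candidate input $x$ is
$$\hat y(x)=\frac{\langle\theta,\psi(x)\rangle}{1+\psi(x)^\top B^{-1}\psi(x)},$$
and the denominator lies in $[1,2]$.

Play an input with $|\hat y(x)-f(x)|>1/4$ whenever one exists. If this were possible at every remaining round, the regret would be at least $(n-n_0)/16-n_0>R$. So at some round no such input exists.

At that round, $\langle\theta,\psi(x)\rangle\ge3/4$ whenever $f(x)=1$, and $\langle\theta,\psi(x)\rangle\le1/2$ whenever $f(x)=0$. The map $\psi$ does not depend on $f$. The vectors
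$$\chi(x)=\frac{(\psi(x),1)}{\sqrt2},\qquad w_f=\frac{(\theta,-5/8)}{\sqrt{n+1}}$$
therefore give margin $1/(8\sqrt{2(n+1)})\ge1/(16\sqrt n)$.

**(b)** Let $\gamma>0$ be a margin. For $z\in[-1,1]$, let $p_k(z)$ be the probability that a binomial variable with parameters $k$ and $(1+z)/2$ exceeds $k/2$. This is a polynomial of degree at most $k$, and the absolute values of its coefficients sum to at most $2^k$. By Hoeffding's inequality,
$$\big|p_k(\langle w_f,\chi(x)\rangle)-f(x)\big|\le\exp(-k\gamma^2/2).$$
With the features $\phi(x)=n^{-1/4}\bigoplus_{j=0}^k\chi(x)^{\otimes j}$, Proposition 1 gives
$$R_n(f)\le4^k\sqrt n+7n\exp(-k\gamma^2/2)+4(k+1)\sqrt n .$$
For $k=\lceil\frac14\log n\rceil$, this is $o(n)$.

**(c)** Suppose the lines have margin $\gamma>0$. Let $\bar\chi$ be the mean of $\chi$ over the plane. Let $\chi_\ell$ and $\chi_{\ell^c}$ be its means on and off a line $\ell$.

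A line has $q+1$ points. Two distinct uniform points of a uniform line form a uniform pair of distinct points of the plane. For such a pair, $\mathbb E\langle\chi(x)-\bar\chi,\chi(x')-\bar\chi\rangle\le0$. It follows that
$$\mathbb E_\ell\|\chi_\ell-\bar\chi\|^2\le\frac1{q+1}.$$
On the other hand, every line satisfies
$$\|\chi_\ell-\bar\chi\|=\frac{q^2}{q^2+q+1}\,\|\chi_\ell-\chi_{\ell^c}\|\ge\frac12\cdot2\gamma .$$
Thus $\gamma\le(q+1)^{-1/2}$. The last claim follows from (a). ∎

### E.2 Proof of Corollary 7

The first equivalence is Theorem 6(a) and (b). In the other two, sufficiency is Corollary 4. A class with a single function can first be enlarged to two functions.

For necessity, use a shattered tree of depth $n$ in the sequential case, and a shattered set of size $n$ in the beforehand case. At each round, choose the label in $\{0,1\}$ farthest from the prediction. The forecaster loses at least $n/4$, while some function in the class has zero loss. ∎
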